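# Must Devices Share a Subspace? Optimal Decoding and Sharp Rates for Stateless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspace methods for federated learning (FL) let each device upload a projection of its gradient. When the server stores only the model, the known rates are $O(1/T)$ for a subspace common to all devices and $O(1/\sqrt T)$ for private subspaces. We ask whether this gap is caused by the subspaces or by the way the server decodes them. For every symmetric joint law of the subspaces, we determine the optimal number of rounds of a stateless linear method up to universal constants. It depends on the law only through the spectrum of the average projection. For independent uniformly random subspaces there are four regimes, with optimal rates $T^{-1}$, $T^{-2/3}$, $(T\log T)^{-1/2}$ and $T^{-1/2}$. Among independent samplers, random coordinates are the best at high accuracy. They achieve the rate $1/T$, with an unavoidable constant that is exponential in the number of devices.**

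***Index Terms*—Federated Learning, Subspace Methods, Distributed Mean Estimation, Lower Bounds**

## I. Introduction

In federated learning (FL), a server trains a model from messages sent by devices that keep their data. For a large model and a wireless uplink, the length of these messages can dominate the training time. Subspace methods shorten them by sending $l$ linear measurements of a $d$-dimensional gradient.

Shi and Eryilmaz [1] proposed two such methods, and in both the server carries only the model from one round to the next. FL-SSGD lets every device have its own subspace and converges at rate $O(1/\sqrt T)$. FL-SSVRG converges at rate $O(1/T)$, but one of its subspace matrices has to be identical across devices. The gap remains when devices compute exact local gradients. Near a stationary point these gradients are large but cancel, and only a common projection preserves the cancellation.

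This paper asks how much agreement between the subspaces is really needed. Private subspaces sometimes *nearly* share a direction, and along that direction the cancellation nearly survives. The server knows the subspaces, so it can put more weight on such directions. We show that this can change the exponent of the convergence rate. Our contributions are the following.

- In Section III we find the exact variance tradeoff of unbiased decoders, linear or not. It is described by one function $m(s)$ of the sampling law. The optimal decoder gives a method, *Resolvent Subspace Descent for Federated Learning (FL-RSD)*, that needs $4L\Delta/(\varepsilon\, m(\varepsilon/\sigma^2))$ rounds. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the heterogeneity and $\varepsilon$ the accuracy.
- In Section IV we prove matching lower bounds. They cover every fixed linear decoder, including biased and preconditioned ones, and every schedule of symmetric linear decoders with mean steps at most $2/L$.
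- In Section V we evaluate $m$. This gives the four regimes for uniform subspaces and identifies the best independent sampler. We also show that the same thresholds constrain arbitrary algorithms, with unlimited server memory, if the split of the objective among devices changes every round.

### A. Related Works

*1) Subspace and Compression Methods:* Stateless methods with independent unbiased compressors have the rate $O(1/\sqrt T)$ on heterogeneous nonconvex problems [1], [2]. Faster rates have been obtained either by sharing the subspace [1], [3] or by storing gradient estimates, as in SEGA [4] and MARINA [5]. The recent method of [6] combines a shared subspace with stored control variates. For least squares, Philippenko and Dieuleveut [7] showed that compressors with equal variance can have different asymptotic constants. We show that, after optimal decoding, they can have different exponents.

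*2) Correlation-aware Decoders:* The form of our decoder is not new. Jhunjhunwala et al. [8] rescale each coordinate according to the number of devices that report it, and find the best rule of that form. Jiang, Sharma and Joshi [9] extend this rule to random projections by transforming the eigenvalues of the sum of the projections. They analyze identical and orthogonal inputs, and find that dense projections beat coordinates for positively correlated inputs. Our decoder is their rule taken toward the extreme of negative correlation. Its optimality among all unbiased decoders, the resulting rates and the lower bounds are, to our knowledge, new. Our two-parameter description of variance is close to the AB inequality of [10].

### B. Notational Convention

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity, $\preceq$ for the semidefinite order and $\asymp$ for equality up to constant factors. Vectors $g_1,\dots,g_n\in\mathbb R^d$ have mean and spread
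$$g=\frac1n\sum_i g_i,\qquad H=\frac1{n(n-1)}\sum_i\|g_i-g\|^2 .$$
The space $\mathcal Z$ consists of the tuples $h=(h_1,\dots,h_n)$ with $\sum_ih_i=0$. It has dimension $(n-1)d$, and we give it the squared norm $\frac1n\sum_i\|h_i\|^2$. Covariances and transposes on $\mathcal Z$ refer to an orthonormal basis for this norm.

## II. Problem Formulation

A server and $n\ge2$ devices seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$
where $f$ may be nonconvex. Unequal weights can be absorbed into the $f_i$. We use the criterion of [1]:
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\varepsilon. \tag{1}$$

In round $t$, Device $i$ sends $P_{t,i}^T\nabla f_i(x_t)$ for a random matrix $P_{t,i}$ known to the server. Equivalently, the server learns $\Pi_{t,i}\nabla f_i(x_t)$, where $\Pi_{t,i}$ is the orthogonal projection onto the range of $P_{t,i}$. Local gradients are exact, so that the subspaces are the only source of noise.

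A *decoder* is any function of one round's projections and messages, possibly using independent randomness. A *stateless linear method* has the form
$$x_{t+1}=x_t-\sum_{i=1}^nK_{t,i}\nabla f_i(x_t),\qquad K_{t,i}=K_{t,i}\Pi_{t,i}. \tag{2}$$
The $K_{t,i}$ are random $d\times d$ matrices with finite second moments, and the tuples $(\Pi_{t,i},K_{t,i})_{i\le n}$ are independent over $t$. Each $K_{t,i}$ may depend on all the current projections, on $T$ and on the problem parameters, but not otherwise on the objective. Full-batch FL-SSGD is the case $K_{t,i}=\frac{\alpha d}{nl}\Pi_{t,i}$.

## III. Optimal Decoding: FL-RSD

For one round and a parameter $s>0$, define
$$\bar\Pi=\frac1n\sum_i\Pi_i,\qquad \Gamma_s=(I-\bar\Pi+s\bar\Pi)^{-1},\qquad D_s=s\,\Gamma_s\,\frac1n\sum_i\Pi_ig_i .$$
At $s=1$ this is the decoder of FL-SSGD, up to scale. For small $s$ it suppresses all directions except those that lie almost in every subspace.

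**Algorithm 1** FL-RSD

1. **Input of Server:** $x_0$, $L$, $s$, $T$.
2. **for** $t=0$ to $T-1$ **do**
3. &emsp;**Server:** Sample $P_{t,1},\dots,P_{t,n}$. Send $x_t$ and $P_{t,i}$ to Device $i$.
4. &emsp;**Device $i$:** Compute $g_i=\nabla f_i(x_t)$ and send $P_{t,i}^Tg_i$.
5. &emsp;**Server:** Form $D_s$ and set $x_{t+1}=x_t-D_s/(2L)$.
6. **end for**

We work under three assumptions.

**Assumption 1.** *$f$ is $L$-smooth and $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$.*

**Assumption 2.** *For some $\sigma>0$, the gradients $\nabla f_1(x),\dots,\nabla f_n(x)$ have spread $H\le\sigma^2$ at every $x$.*

**Assumption 3.** *The tuples $(\Pi_{t,1},\dots,\Pi_{t,n})$ are i.i.d. over $t$. Their law is unchanged by permuting the devices, and by conjugating all projections with the same signed permutation matrix. Moreover, $l:=\mathbb E\operatorname{rank}\Pi_i>0$.*

**Remark 1.** Gradients bounded by $G$, as assumed for FL-SSGD, give $\sigma^2=G^2/(n-1)$. A matrix that commutes with all signed permutations is scalar. Assumption 3 therefore implies the condition $\mathbb E\Pi_i=pI$ of [1], where $p=l/d$. It holds for random coordinates and for uniformly random subspaces, whether shared or independent.

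The quantity that governs all our results is
$$m(s)=\frac1d\,\mathbb E\operatorname{tr}(s\Gamma_s\bar\Pi)=\mathbb E\,\frac{s\Lambda}{1-\Lambda+s\Lambda}, \tag{3}$$
where $\Lambda$ is a uniformly chosen eigenvalue of $\bar\Pi$. The function $m$ is nondecreasing and concave, takes values in $(0,1]$, and has $m(1)=p$. In particular $m(2s)\le2m(s)$. A common subspace has $m(s)=p$ for all $s$.

**Lemma 1.** *Let $g\sim\mathcal N(0,sI)$ and let $h$ be standard Gaussian in $\mathcal Z$, independent of each other and of the projections. Put $g_i=g+h_i$. Given the projections and messages, $g$ has mean $D_s$ and covariance $s(I-s\Gamma_s\bar\Pi)$. Consequently $\mathbb E\|D_s\|^2=sd\,m(s)$.*

*Proof.* Fix the projections and let $Y=\frac1n\sum_i\Pi_ig_i$. Since $\mathbb E[g_ig_j^T]=(s-1+n\mathbf 1_{i=j})I$,
$$\mathbb E[Yg_j^T]\Pi_j=\big((s-1)\bar\Pi+\Pi_j\big)\Pi_j=\Gamma_s^{-1}\Pi_j .$$
Also $\mathbb E[gg_j^T]\Pi_j=s\Pi_j$. Thus $g-s\Gamma_sY$ is uncorrelated with every message, and hence independent of the messages. Its covariance is $\mathbb E[(g-s\Gamma_sY)g^T]=sI-s^2\Gamma_s\bar\Pi$. Taking traces gives the last claim. □

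Call a linear decoder $\sum_iK_ig_i$ *symmetric* if the law of $(K_1,\dots,K_n)$ has the two invariances in Assumption 3. Then $\mathbb EK_i$ is a scalar matrix independent of $i$, and $\mathbb E[K_i^TK_j]$ is a scalar matrix depending only on whether $i=j$. Hence there are $k\in\mathbb R$ and $a,b\ge0$ such that, for all inputs,
$$\mathbb E\sum_iK_ig_i=kg,\qquad \mathbb E\Big\|\sum_iK_ig_i\Big\|^2=a\|g\|^2+bH. \tag{4}$$
We call $k$ the *mean step*.

**Theorem 1.** *Let Assumption 3 hold. Suppose that a decoder $\phi$, linear or not, satisfies $\mathbb E\phi=kg$ and $\mathbb E\|\phi\|^2\le a\|g\|^2+bH$ for all inputs. Then, for every $s>0$,*
$$k^2\le m(s)\,(a+b/s). \tag{5}$$
*The decoder $D_s$ attains equality, with $k=a+b/s=m(s)$.*

*Proof.* Use the Gaussian inputs of Lemma 1, for which $\mathbb E\|g\|^2=sd$ and $\mathbb EH=d$. Conditioning on the projections and messages gives $ksd=\mathbb E\langle\phi,g\rangle=\mathbb E\langle\phi,D_s\rangle$. By Cauchy–Schwarz,
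$$(ksd)^2\le(asd+bd)\,sd\,m(s),$$
which is (5). The decoder $D_s$ is symmetric, so it satisfies (4). Equation (3) gives $k=m(s)$, and Lemma 1 gives $asd+bd=sd\,m(s)$. □

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with $s=\varepsilon/\sigma^2$ satisfies (1) whenever*
$$T\ge\frac{4L\Delta}{\varepsilon\,m(\varepsilon/\sigma^2)} .$$

*Proof.* Write $m=m(s)$. By Theorem 1, given $x_t$, the vector $D_s$ has mean $m\nabla f(x_t)$ and second moment at most $m(\|\nabla f(x_t)\|^2+s\sigma^2)$. Smoothness gives
$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\frac{3m}{8L}\|\nabla f(x_t)\|^2+\frac{ms\sigma^2}{8L}. \tag{6}$$
After telescoping, the left side of (1) is at most $8L\Delta/(3mT)+s\sigma^2/3\le\varepsilon$. □

FL-RSD sends the same messages as full-batch FL-SSGD, and its update does not use the sampling law. Its extra work is one linear solve at the server, which is diagonal for coordinate subspaces.

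## IV. Matching Lower Bounds

Minimal variance in one round does not by itself give an optimal method. A biased decoder could make the iterate correlate with the differences between devices and then exploit that correlation. A schedule could use different decoders at different times. The next theorem treats each possibility.

**Theorem 3.** *Let Assumption 3 hold and let $\varepsilon\le L\Delta/4$. Suppose that a method (2) satisfies (1) on every problem obeying Assumptions 1 and 2. Write $m=m(\varepsilon/\sigma^2)$.*

*(a) If the law of $(\Pi_{t,i},K_{t,i})_{i\le n}$ does not depend on $t$, then $T\ge L\Delta/(6\varepsilon m)$.*

*(b) If the decoders vary with $t$ but are symmetric, with mean steps $|k_t|\le2/L$, then $T\ge L\Delta/(512\,\varepsilon m)$.*

*Proof.* For $0<\lambda\le L$, $u_0\in\mathbb R^d$ and $h\in\mathcal Z$, take
$$f_i(x)=\frac\lambda2\|x-x_0\|^2+\langle u_0+h_i,x\rangle .$$
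The initial gap is $\|u_0\|^2/(2\lambda)$, and the spread of the gradients is that of $h$. The gradient $u_t=\nabla f(x_t)$ obeys
$$u_{t+1}=u_t-\lambda\sum_iK_{t,i}(u_t+h_i). \tag{7}$$

*Part (a).* Rescaling $(u_0,h)$ multiplies $\Delta$, $\sigma^2$ and $\varepsilon$ by the same factor, so we may assume $\sigma^2=d$. Let $\lambda=L$. Draw $u_0$ uniformly from the sphere $\|u_0\|^2=2L\Delta$. Independently, draw $h$ uniformly from the sphere in $\mathcal Z$ on which $H=d$, so that $h$ has identity covariance. Since $\|u_0\|^2>\varepsilon$, we have $T\ge2$.

We build a Lyapunov function from the method's own second moments. Let
$$\Sigma=\frac1T\sum_{t<T}\mathbb E[u_tu_t^T].$$
Then $\Sigma\succ0$ and $\operatorname{tr}\Sigma\le\varepsilon$, so $\operatorname{tr}\Sigma^{-1}\ge d^2/\varepsilon$. Let $\theta$ be an independent random time with
$$\Pr(\theta=t)=\frac{2(T-1-t)}{T(T-1)}\le\frac2T,\qquad 0\le t\le T-2 .$$
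Put $R=\mathbb E[u_\theta h^T]$, $y_t=u_t-Rh$ and $\Sigma_y=\mathbb E[y_\theta y_\theta^T]\succ0$. Then $y_\theta$ is uncorrelated with $h$, and
$$\Sigma_y+RR^T=\mathbb E[u_\theta u_\theta^T]\preceq2\Sigma. \tag{8}$$

Define $V_t=\mathbb E[y_t^T\Sigma^{-1}y_t]$ and $c=\operatorname{tr}(\Sigma^{-1}RR^T)\le2d$. We have $V_0\ge2dL\Delta/\varepsilon+c$ and $\frac1T\sum_{t<T}V_t\le2d+2c$. Summation by parts gives
$$\mathbb E[V_\theta-V_{\theta+1}]=\frac2{T-1}\Big(V_0-\frac1T\sum_{t<T}V_t\Big)\ge\frac{4d}{T}\Big(\frac{L\Delta}\varepsilon-2\Big)\ge\frac{2dL\Delta}{T\varepsilon}. \tag{9}$$

We now bound this decrease from above. The tuple used in round $\theta$ is independent of $(u_\theta,h)$, because its law does not depend on the round. Condition on this tuple. In orthonormal bases of the subspaces, the stacked messages are
$$Xu_\theta+Zh=Xy_\theta+(Z+XR)h,$$
where $[X\ Z]$ has full row rank. If all subspaces are zero, the terms below are zero.

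The increment $y_{\theta+1}-y_\theta$ is linear in the messages. Hence the conditional decrease is at most $\mathbb E[\hat y^T\Sigma^{-1}\hat y]$, where $\hat y$ is the best linear predictor of $y_\theta$ from the messages. By (8), this is at most
$$2\,\mathbb E[\hat y^T\Sigma_y^{-1}\hat y]=2\,\psi(X\Sigma_yX^T,A'),$$
where $A'=(Z+XR)(Z+XR)^T$ and
$$\psi(A,A')=\operatorname{tr}[A(A+A')^{-1}]=\operatorname{tr}[I-A'(A+A')^{-1}].$$
The second form shows that $\psi$ is nondecreasing and concave in $A$.

Take $A=2X\Sigma X^T$. By (8), $X\Sigma_yX^T\preceq A$ and
$$ZZ^T\preceq2A'+2XRR^TX^T\preceq2A'+2A .$$
Thus $A+ZZ^T\preceq3(A+A')$, and
$$\psi(X\Sigma_yX^T,A')\le\psi(A,A')\le3\,\psi(A,ZZ^T).$$
This removes the correlation $R$ from the bound.

For $\Omega\succ0$, let $\Psi(\Omega)=\mathbb E\,\psi(X\Omega X^T,ZZ^T)$, where the expectation is over the projections. This concave function equals $\mathbb E[\hat g^T\Omega^{-1}\hat g]$, where $\hat g$ is the conditional mean in the model of Lemma 1 with $g\sim\mathcal N(0,\Omega)$. By Assumption 3, $\Psi$ is unchanged when $\Omega$ is conjugated by a signed permutation. Averaging over these conjugations and applying Lemma 1, we get
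$$\Psi(2\Sigma)\le\Psi\Big(\frac{2\operatorname{tr}\Sigma}dI\Big)=d\,m\Big(\frac{2\operatorname{tr}\Sigma}d\Big)\le2dm .$$
Therefore $\mathbb E[V_\theta-V_{\theta+1}]\le12dm$. Comparing with (9) proves (a).

*Part (b).* We use a steep quadratic to limit the total step length, and then a shallow one that needs a large total.

First take $\lambda=L/4$, $\|u_0\|^2=L\Delta/2$ and any $h$ of spread $\sigma^2$. Put $v_t=\mathbb E\|u_t\|^2$, $\kappa_t=\lambda k_t\in[-\frac12,\frac12]$ and $m_t=m(v_t/\sigma^2)$. By (4), (7) and (5) with $s=v_t/\sigma^2$,
$$v_{t+1}=(1-2\kappa_t+\lambda^2a_t)v_t+\lambda^2b_t\sigma^2\ge v_t\Big(1-2\kappa_t+\frac{\kappa_t^2}{m_t}\Big).$$
The last factor is at least $(1-|\kappa_t|)^2\ge e^{-3|\kappa_t|}$, so every $v_t$ is positive. If $|\kappa_t|\ge4m_t$, the factor is also at least $1+2|\kappa_t|\ge e^{|\kappa_t|}$. In either case,
$$\log(v_{t+1}/v_t)\ge|\kappa_t|-16m_t .$$
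By (1), some $t_1$ with $\lfloor T/2\rfloor\le t_1<T$ has $v_{t_1}\le2\varepsilon\le v_0$. By concavity, $\sum_{t<T}m_t\le Tm$. Summing over $t<t_1$ therefore gives
$$\sum_{t<t_1}|k_t|\le64Tm/L .$$

Now take $\lambda=4\varepsilon/\Delta$, $\|u_0\|^2=8\varepsilon$ and $h=0$. If (b) fails, then $\lambda\sum_{t<t_1}|k_t|<1/2$. Since $\mathbb Eu_t=\prod_{j<t}(1-\lambda k_j)u_0$, it follows that $\mathbb E\|u_t\|^2>2\varepsilon$ for all $t\le t_1$. These are more than half of the rounds, which contradicts (1). □

In both classes, the optimal number of rounds is therefore
$$T^*(\varepsilon)\asymp\frac{L\Delta}{\varepsilon\,m(\varepsilon/\sigma^2)}, \tag{10}$$
with universal constants. We can translate this into the two transmission schemes of [1], with $B$ bits per scalar.

### A. Time Sharing

If devices transmit in turn at rates $r_i$, a round takes expected time $Bl\sum_i1/r_i$. By (10), the optimal total time is of order
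$$\frac{BL\Delta}{\varepsilon}\cdot\frac{l}{m(\varepsilon/\sigma^2)}\sum_i\frac1{r_i}.$$

### B. Channel Sharing

With fixed ranks and total capacity $C$, the factor $\sum_i1/r_i$ becomes $n/C$. In both schemes the sampler enters only through $l/m$. For $\varepsilon\le\sigma^2$ this ratio is at least $d$, and a common subspace attains $d$. So $p/m(\varepsilon/\sigma^2)$ is, up to universal constants, the price of not sharing.

## V. Private Subspaces

We now evaluate (10) when the devices' subspaces are independent.

### A. Uniformly Random Subspaces

Consider first two devices with independent uniform lines in $\mathbb R^2$. Here $\Lambda$ has the law of $\cos^2\varphi$ with $\varphi$ uniform, so
$$m(s)=\frac2\pi\int_0^{\pi/2}\frac{s\,d\varphi}{s+\tan^2\varphi}=\frac{\sqrt s}{1+\sqrt s}.$$
The two lines almost surely differ, yet the optimal rate is $T^{-2/3}$. The general picture is as follows.

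**Theorem 4.** *Let the subspaces be independent and uniform of dimension $1\le l<d$, and put $\nu=n(d-l)-d$. With all other parameters fixed, $m(s)$ as $s\to0$ and the optimal value of (1) as $T\to\infty$ have the orders below. Optimality refers to either class in Theorem 3.*

| Regime | $m(s)$ | Optimal rate |
|---|---|---|
| $\nu<0$ | $1$ | $T^{-1}$ |
| $\nu=0$ | $\sqrt s$ | $T^{-2/3}$ |
| $\nu=1$ | $s\log(1/s)$ | $(T\log T)^{-1/2}$ |
| $\nu\ge2$ | $s$ | $T^{-1/2}$ |

*Proof.* Constants here may depend on $n$ and $d$. Let $Q_i=I-\Pi_i$, $S=\sum_iQ_i$ and $\xi=\lambda_{\min}(S)$. The top eigenvalue of $\bar\Pi$ is $1-\xi/n\ge l/d$, and it contributes at least a $1/d$ share of the trace in (3). Hence, for $s\le1$,
$$m(s)\asymp\mathbb E\min\{1,s/\xi\}=s\int_s^\infty\Pr(\xi\le t)\,\frac{dt}{t^2}. \tag{11}$$
If $\nu<0$, then $S$ is singular and $\xi=0$. For $\nu\ge0$ we claim that
$$\Pr(\xi\le t)\asymp t^{(\nu+1)/2},\qquad 0<t\le1. \tag{12}$$
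This is the exponent familiar from Wishart matrices, and we verify it for projections.

For a fixed unit vector $v$, the variables $\|Q_iv\|^2$ are independent with law $\mathrm{Beta}(\frac{d-l}2,\frac l2)$. Thus $\Pr(v^TSv\le4t)=O(t^{n(d-l)/2})$. If $\xi\le t$, then $\|S\|\le n$ implies that $v^TSv\le4t$ on a spherical cap of radius $\sqrt{t/n}$. This cap has measure of order $t^{(d-1)/2}$. Integrating over $v$ gives the upper bound in (12).

For the lower bound, write $Q_i=W_i(W_i^TW_i)^{-1}W_i^T$, where $W=[W_1\cdots W_n]$ is a standard Gaussian $d\times(d+\nu)$ matrix. Let $v$ be a unit normal to its first $d-1$ columns. Then $\|W^Tv\|^2$ has the law $\chi^2_{\nu+1}$ and is independent of $W'=(I-vv^T)W$.

Each block $W_i'$ has at most $d-1$ columns and almost surely has full column rank. So there is $c>0$ such that, with probability at least $1/2$, all blocks satisfy $W_i'^TW_i'\succeq cI$. On this event $W_i^TW_i\succeq cI$ as well, and
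$$\xi\le v^TSv\le\|W^Tv\|^2/c .$$
Therefore $\Pr(\xi\le t)\ge\frac12\Pr(\chi^2_{\nu+1}\le ct)$, which proves (12).

Substituting (12) into (11) gives the middle column. Solving $\varepsilon\,m(\varepsilon/\sigma^2)\asymp L\Delta/T$ gives the last. □

The condition $\nu=0$ is an exact equality. In high dimension, however, its behavior extends to a window of ranks.

**Proposition 1.** *In the setting of Theorem 4, fix $n$ and $s\in(0,1)$. Let $d\to\infty$ with $l/d\to p\in(0,1)$, and put $\delta=n(1-p)-1$. Then $m(s)$ converges to the positive root of*
$$(1-s)m^2+(\delta+s+nps)\,m=nps. \tag{13}$$

*Proof.* Put $q=1-p$ and $z=ns/(1-s)$. By asymptotic freeness [11], the mean spectral distribution of $S$ converges to the $n$-fold free convolution of the Bernoulli($q$) law. By subordination [12], the limit $G$ of $\frac1d\mathbb E\operatorname{tr}(zI+S)^{-1}$ satisfies
$$G=\frac p\omega+\frac q{1+\omega},\qquad\text{where } n\omega=z+\frac{n-1}G .$$
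Let $w=1-\omega G$. These equations give $w=q/(1+\omega)=(1-zG)/n$, and hence $(G-w)(q-w)=pw$.

We have $z(zI+S)^{-1}=s\Gamma_s=sI+(1-s)s\Gamma_s\bar\Pi$, so in the limit $zG=s+(1-s)m$. It follows that $w=(1-s)(1-m)/n$ and $G-w=(1-s)m/(ns)$. Substitution gives (13). □

If $ns\le1/4$ and $|\delta|\le\sqrt{ns}$, this root is of order $\sqrt{ns}$ with universal constants. Throughout that window, the limiting number of rounds is of order $L\Delta\sigma/(\sqrt n\,\varepsilon^{3/2})$.

### B. The Best Independent Sampler

The decoder of FL-SSGD has the same second moment for all independent samplers with a given $l$. Optimal decoding separates them. Let $N\sim\mathrm{Binomial}(n,p)$. For independent random coordinates, as in Remark 1 of [1], $\bar\Pi$ is diagonal with entries distributed as $N/n$. Thus $m$ equals
$$m_{\rm co}(s)=\mathbb E\,\frac{sN}{n-N+sN}.$$

**Theorem 5.** *Let $\Pi_1,\dots,\Pi_n$ be independent with $\mathbb E\Pi_i=pI$, where $0<p<1$. Then $m(s)\le m_{\rm co}(s)$ for $s\le1$, and $m(s)\ge m_{\rm co}(s)$ for $s\ge1$. Moreover, for $s\le1$,*
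$$\max\{p^n,ps\}\le m_{\rm co}(s)\le p^n+\frac{2ps}{1-p}. \tag{14}$$

*Proof.* We use the argument of Ahlswede and Winter [13]. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices. Also, $\mathbb Ee^{\beta\Pi_i}=(1-p+pe^\beta)I$ for every real $\beta$. Removing one device at a time gives
$$\frac1d\,\mathbb E\operatorname{tr}e^{\beta\sum_i\Pi_i}\le(1-p+pe^\beta)^n=\mathbb Ee^{\beta N}.$$
Since $\Gamma_s=\int_0^\infty e^{-t}e^{t(1-s)\bar\Pi}dt$, coordinates maximize $\frac1d\mathbb E\operatorname{tr}\Gamma_s$. This quantity equals $1+\frac{1-s}sm(s)$, which proves both comparisons.

The lower bounds in (14) follow from the event $N=n$ and from concavity. For $1\le j<n$ we have $\binom nj\frac j{n-j}\le2\binom n{j-1}$. Hence $\mathbb E[\frac N{n-N};N<n]\le2p/(1-p)$, which gives the upper bound. □

The case $s>1$ corresponds to positively correlated gradients, and agrees with the advantage of dense projections found in [9]. The ordering reverses at the accuracies $\varepsilon<\sigma^2$. For $l\le d/2$ and $\varepsilon\le\min\{\sigma^2,L\Delta/4\}$, the best independent sampler has
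$$T^*(\varepsilon)\asymp\frac{L\Delta}\varepsilon\min\Big\{\Big(\frac dl\Big)^n,\ \frac dl\cdot\frac{\sigma^2}\varepsilon\Big\}.$$
So private coordinates do attain the rate $1/T$. Its constant is $(d/l)^n$, compared with $d/l$ for a common subspace.

### C. Servers with Memory

A server that stores gradient estimates can learn fixed differences between devices [4], [5], so Theorem 3 does not apply to it. Suppose instead that $f$ is fixed but its split among devices changes, as when users move between edge nodes. Precisely, let the split be redrawn each round, independently of the past and of the projections, with $\mathbb EH\le\sigma^2$ at every $x$. The same thresholds then constrain every algorithm.

**Theorem 6.** *In the setting of Theorem 4, let $r(T)$ be $T^{-2}$, $(T\log T)^{-1}$ or $T^{-1}$ for $\nu=0$, $\nu=1$ or $\nu\ge2$, respectively.*

*(a) Suppose that Assumption 1 holds and $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $0<\mu\le L$. Then FL-RSD with a decreasing $s$ achieves $\mathbb Ef(x_T)-f^*=O(r(T))$, for fixed or redrawn splits.*

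*(b) Let $f(x)=\frac12\|x-x^*\|^2$ with $x^*\sim\mathcal N(0,I)$. Let the local gradients in round $t$ be $x-x^*+h_{t,i}$, with independent standard Gaussian $h_t\in\mathcal Z$. Then every server algorithm, even a nonlinear one with unlimited memory, has expected error $\Omega(r(T))$ after $T$ rounds.*

*Proof.* (a) Inequality (6) remains valid because (4) is linear in $H$. With $e_t=\mathbb Ef(x_t)-f^*$ and $\beta=3\mu m(s)/(4L)$, it gives
$$e_{t+1}\le(1-\beta)e_t+\beta\,\frac{s\sigma^2}{6\mu}.$$
If a stage starts with $e_t\le E$, use $s=\mu E/\sigma^2$. The error stays at most $E$, and is at most $E/2$ after $\lceil2/\beta\rceil$ rounds. Start from $E=\Delta$ and halve repeatedly. By Theorem 4, the stage lengths up to parameter $s$ sum to $O(1/m(s))$. Solving $m(s)\asymp1/T$ gives $s\asymp r(T)$.

(b) The server knows its query point, so round $t$ amounts to observing $\Pi_{t,i}(-x^*+h_{t,i})$ for all $i$. By (12), $I-\bar\Pi_t$ is almost surely invertible. Lemma 1 with $s=1$ shows that the round adds $J_t=\bar\Pi_t(I-\bar\Pi_t)^{-1}$ to the posterior precision of $x^*$. Put $J=\sum_{t<T}J_t$. For any $s\le1$, twice the expected error is at least
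$$\mathbb E\operatorname{tr}(I+J)^{-1}\ge s\,\mathbb E\operatorname{tr}(I+sJ)^{-1}=s\Big(d-\sum_{t<T}\mathbb E\operatorname{tr}\big[sJ_t(I+sJ)^{-1}\big]\Big).$$
Since $J\succeq J_t$, each summand is at most $\mathbb E\operatorname{tr}[sJ_t(I+sJ_t)^{-1}]=d\,m(s)$. The expected error is thus at least $\frac{sd}2(1-Tm(s))$. Take $s$ to be a small constant times $r(T)$, so that $Tm(s)\le1/2$. □

## VI. Conclusion

The effect of sharing on stateless subspace methods is captured by the spectrum of the average projection, through formula (10). A common subspace is not necessary for beating $1/\sqrt T$, since near-intersections of private subspaces already give the rates $T^{-2/3}$ and $(T\log T)^{-1/2}$. For uniform subspaces these gains need mild compression, with $l$ close to $d(1-1/n)$. Under strong compression, no independent sampler attains $1/T$ without a constant exponential in $n$, which supports the use of a common matrix in [1].

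Theorem 3 concerns linear decoders, exchangeable sampling laws and the averaged criterion (1). We have not proved its analogue for nonlinear stateless rules, for schedules that are asymmetric or take long steps, or for the best single iterate.
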